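# The Exact Information Bound for Correlated Spiked Tensors, and a Failure of Orthogonalized Deflation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the weights and correlations of a low-rank spiked tensor can be estimated when the dimension $p$ grows and the signal strength stays fixed. Seddik, Mahfoud and Debbah estimate these parameters from two steps of orthogonalized deflation, and ask whether their estimator is consistent and asymptotically normal. For any fixed rank and order, and signal strength above a dimension-free constant, we prove local asymptotic normality and compute the information matrix exactly. This gives a minimax lower bound for all estimators. The bound is strictly larger than the classical Cramér–Rao bound, and maximizing the integrated likelihood attains it. We also show that the deflation estimator is inconsistent on an open set of parameters containing arbitrarily strong signals. There the second deflation step breaks the symmetry between the two unprojected modes, and we locate this transition at high signal strength.

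## 1. Introduction

Low-rank tensor methods extract hidden components from multiway data. The spiked model of Montanari & Richard (2014), a low-rank signal plus Gaussian noise, is the standard setting for analyzing them. At fixed signal-to-noise ratio (SNR) the component vectors cannot be estimated consistently. One can still hope to estimate the finitely many numbers that describe their weights and angles.

These numbers are central to Seddik, Mahfoud & Debbah (2023), hereafter SMD. For two components with weights $\beta_1,\beta_2$ and correlation $\alpha$, they tune a relaxed deflation step using estimates of $(\beta_1,\beta_2,\alpha)$. The estimates come from inverting asymptotic equations derived with the random tensor theory of Seddik, Guillaud & Couillet (2021). Consistency and a central limit theorem are left open. Related analyses by Seddik, Guillaud, Decurninge & Goulart (2023) and Qi & Decurninge (2025) also concern first-order limits, under convergence assumptions.

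Fluctuations and efficiency have been studied in other regimes. Huang et al. (2022) prove central limit theorems for power iteration at diverging SNR. Cramér–Rao bounds for tensors appear in Tichavský et al. (2013), Agterberg & Zhang (2024) and Ma & Xia (2024). At fixed SNR, Lesieur et al. (2017) and Chen, Mourrat & Xia (2022) compute the mutual information with the parameters known. The closest precedent we know is for matrices: Dharmawansa, Johnstone & Onatski (2014) prove local asymptotic normality for a supercritical spike. They use a joint eigenvalue density, which is unavailable for tensors.

**Key contributions:**

1. We compute the exact information about the parameters of a fixed-rank spiked tensor with correlated components (Theorem 3.3). The resulting minimax bound is attained (Corollary 3.4), so it is the limit of any improvement to the estimation step of SMD.
2. We answer the consistency question of SMD in the negative (Theorem 3.5). Their estimator fails at parameters where our bound is finite and attained.

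Two ideas are borrowed. Integrating out nuisance parameters by invariance is classical; see Moreira (2009). Linearizing identities between replicas follows Talagrand (2011) and, for planted models, El Alaoui, Krzakala & Jordan (2020).

## 2. Notations and Background

### 2.1 Tensor Notations and Contractions

Fix an order $d\ge3$ and a rank $r\ge1$. We write $|\cdot|$ for the Euclidean norm of any array or tuple, and $\|\cdot\|$ for the spectral norm of a tensor.

**Cores and frames:** A *core* is a tensor $\mathcal C\in(\mathbb R^r)^{\otimes d}$. Its mode-$a$ unfolding is $\mathcal C_{(a)}$. For a tuple of matrices $M$, set $\mathcal C\times M=\mathcal C\times_1M_1\cdots\times_dM_d$. Operations on tuples act componentwise. A *frame* $U$ is a $d$-tuple of $p\times r$ matrices with orthonormal columns, and $dU$ is the uniform probability measure on frames. Note that
$$\langle\mathcal A\times U,\mathcal B\times V\rangle=\langle\mathcal A,\mathcal B\times U^\top V\rangle.$$

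**Orbits:** The *orbit* of $\mathcal C$ is $\{\mathcal C\times O:O\in O(r)^d\}$, and its *stabilizer* is $\{O:\mathcal C\times O=\mathcal C\}$. Tangent vectors to the orbit have the form $\Omega\cdot\mathcal C=\sum_a\mathcal C\times_a\Omega_a$, with each $\Omega_a$ antisymmetric. Let $\mathcal N$ be their orthogonal complement and $\Pi$ the projector onto $\mathcal N$.

### 2.2 Local Asymptotic Normality

A sequence of models is *locally asymptotically normal* (LAN) at $\theta$, with information $\mathcal I$, if for every $t$, under $P_\theta$,
$$\log\frac{dP_{\theta+t/\sqrt p}}{dP_\theta}=\langle t,\Delta_p\rangle-\tfrac12\langle t,\mathcal It\rangle+o_P(1),\qquad\Delta_p\Rightarrow N(0,\mathcal I).$$
If $\mathcal I\succ0$, the Hájek–Le Cam theorem (van der Vaart & Wellner, 1996, §3.11) states that every estimator $\tilde\theta$ satisfies
$$\lim_{c\to\infty}\liminf_{p\to\infty}\sup_{|\theta'-\theta|\le c/\sqrt p}\mathbb E_{\theta'}\,w\big(\sqrt p(\tilde\theta-\theta')\big)\ge\mathbb E\,w\big(N(0,\mathcal I^{-1})\big).\tag{1}$$
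Here $w\ge0$ is any continuous, even, quasi-convex loss.

## 3. Model & Main Results

### 3.1 Low-rank Spiked Tensor Model

We observe
$$\mathcal T=\mathcal C\times U+\mathcal E,\qquad\mathcal E=\mathcal W/\sqrt p,$$
where $\mathcal W$ has i.i.d. standard Gaussian entries and the frame $U$ is unknown. The model of SMD has $d=3$, $r=2$ and signal
$$\sum_{i=1}^2\beta_i\,x_i\otimes y_i\otimes z_i,\qquad\langle x_1,x_2\rangle=\langle y_1,y_2\rangle=\langle z_1,z_2\rangle=\alpha,\tag{2}$$
with unit vectors. They divide the noise by $\sqrt{3p}$, so our weights are $\sqrt3$ times theirs.

When $U$ is uniform, the likelihood of a core $\mathcal C'$ is
$$L(\mathcal C')=\int\exp\Big(p\langle\mathcal T,\mathcal C'\times V\rangle-\frac p2|\mathcal C'|^2\Big)\,dV.\tag{3}$$
It is constant on orbits. By rotation invariance, the random function $L$ has the same law for every deterministic $U$.

**Assumption 3.1.** The reference core $\mathcal C^\circ$ has norm one, unfoldings of rank $r$, and a finite stabilizer $\Gamma$.

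We consider cores in the set
$$\mathcal K=\{\mathcal C:\ \beta:=|\mathcal C|>\beta_0,\ \ |\mathcal C/\beta-\mathcal C^\circ|<\varepsilon\}.$$

### 3.2 The Information Bound

**Limiting information:** Let $h$ be a core and $R$ a tuple of $r\times r$ matrices. Let $R^{(a)}$ be $R$ with $R_a$ replaced by $I$, and put
$$\Lambda_a(h,R)=\mathcal C_{(a)}\,(h\times R^{(a)})_{(a)}^\top.$$

**Definition 3.2.** Let $Q$ be the tuple of symmetric matrices with $I/2\preceq Q_a\preceq I$ that solves
$$Q_a=\Lambda_a(I-Q_a),\qquad\text{where }\Lambda_a:=\Lambda_a(\mathcal C,Q).\tag{4}$$
Write $\Lambda_a'[D]=\frac{d}{dt}\Lambda_a(\mathcal C,Q+tD)|_{t=0}$. Given $h$, let the tuple $D$ solve the linear system
$$(\mathcal LD)_a:=\big[D_a+\Lambda_a(D_a+D_a^\top)\big](I+\Lambda_a)-\Lambda_a'[D]=\Lambda_a(h,Q).\tag{5}$$
The *information operator* is
$$\boxed{Jh=h\times Q+\tfrac{d}{dt}\,\mathcal C\times(Q+tD)\big|_{t=0}.}$$

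Equation (4) is the usual fixed-point equation for the Bayes overlap (Lesieur et al., 2017). Equation (5) describes the posterior covariance between the overlap and the score.

**Theorem 3.3.** *Under Assumption 3.1, there are $\varepsilon,\beta_0>0$, depending only on $\mathcal C^\circ$, such that the following hold for every $\mathcal C\in\mathcal K$.*

*(a) Equations (4) and (5) have unique solutions. The operator $J$ is symmetric, and*
$$\tfrac12\Pi\preceq J\preceq(1-\beta^{-2})\Pi.$$

*(b) Any random core $\hat{\mathcal C}$ with $L(\hat{\mathcal C})\ge L(\mathcal C)/2$ lies within $O_P(p^{-1/2})$ of the orbit of $\mathcal C$.*

*(c) Suppose the stabilizer of $\mathcal C$ contains only tuples of the form $(\pm I,\dots,\pm I)$. Then, uniformly for bounded $h$,*
$$\log\frac{L(\mathcal C+h/\sqrt p)}{L(\mathcal C)}=\langle h,\Delta_p\rangle-\tfrac12\langle h,Jh\rangle+o_P(1),\qquad\Delta_p\Rightarrow N(0,J).$$

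*Proof.* See Appendices B.1–B.4. ∎

The classical Cramér–Rao calculation, with $U$ as a nuisance parameter, gives information $p\Pi$. Part (a) shows that this overstates the available information in every identifiable direction.

**Model parameters estimation:** Let $\theta'\mapsto\mathcal C(\theta')$ be a $C^1$ family, with derivative $\dot{\mathcal C}$ at an interior point $\theta$. Call $\theta$ *identifiable* if $|\theta'-\theta|$ is at most a constant times the distance from $\mathcal C(\theta')$ to the orbit of $\mathcal C(\theta)$, whenever that distance is small.

**Corollary 3.4.** *Let $\theta$ be identifiable, and let $\mathcal C(\theta)$ satisfy the hypotheses of Theorem 3.3(c). Then (1) holds with*
$$\mathcal I=\dot{\mathcal C}^\top J\dot{\mathcal C}\succ0,$$
*where the supremum also runs over $U$. If $\hat\theta$ is a function of $L$ that maximizes $\log L(\mathcal C(\cdot))$ to within $1/p$, then*
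$$\sqrt p(\hat\theta-\theta_p)\Rightarrow N(0,\mathcal I^{-1})$$
*under any parameters $\theta_p=\theta+O(p^{-1/2})$ and any frames. In particular, $\hat\theta$ attains (1) for bounded $w$.*

*Proof.* See Appendix B.4. ∎

**Case $r=1$:** Here $Q_a=q$ with $\beta^2q^{d-2}(1-q)=1$. Equation (5) gives $D_a=q(1-q)/(\beta(dq-d+2))$. The optimal asymptotic variance of $\sqrt p(\hat\beta-\beta)$ is therefore
$$J^{-1}=\frac{dq-d+2}{2q^d}.$$

**Case of model (2):** Take $\theta=(\beta_1,\beta_2,\alpha)$ with $\beta_1\ge\beta_2>0$ and $0<\alpha<1$. A generic pencil of slices of the core has simple eigenvalues. Hence the two rank-one terms are unique and depend smoothly on the core (Leurgans et al., 1993). This gives identifiability and a finite stabilizer.

If $\beta_1\ne\beta_2$, an element of the stabilizer sends each $x_i$ to $\pm x_i$. The two signs agree because $\alpha\ne0$, and the same holds in the other modes.

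Now cover the compact set of shapes with $\alpha\in[\delta,1-\delta]$ and $\beta_2/\beta_1\in[\delta,1]$ by finitely many sets $\mathcal K$. It follows that **Corollary 3.4 holds for all these shapes whenever $\beta_1>\beta_2>\beta_0(\delta)$**, however close the two weights are. By symmetry, (4) and (5) each reduce to one $2\times2$ matrix equation.

### 3.3 Symmetry Breaking in Orthogonalized Deflation

In model (2), let $\hat\lambda_1u_1\otimes v_1\otimes w_1$ be a best rank-one approximation of $\mathcal T$. Let $\hat\lambda_2u_2\otimes v_2\otimes w_2$ be a best rank-one approximation of $\mathcal T\times_1(I-u_1u_1^\top)$. Any ties are broken symmetrically in modes 2 and 3. Put
$$\eta=|\langle v_1,v_2\rangle|,\qquad\eta'=|\langle w_1,w_2\rangle|.$$

SMD take $\eta$ and $\eta'$ to have a common limit, by symmetry of the model. They estimate $\theta$ by solving nine equations $\psi=0$ in $\theta$ and six alignments, with $(\hat\lambda_1,\hat\lambda_2,\eta)$ as data. These equations are recalled in (12).

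**Theorem 3.5.** *Fix $\alpha\in(1/3,1)$ and $\omega=\beta_1^2-\beta_2^2\ge0$. Define $\vartheta\in[0,\pi/4]$ by*
$$\sin2\vartheta=\min\Big(1,\frac\omega{\omega_c}\Big),\qquad\omega_c=\frac{4\alpha(3\alpha-1)}{(1-\alpha^2)^{5/2}}.$$
*For every sufficiently small $\delta>0$ and every sufficiently large fixed $\bar\beta=(\beta_1+\beta_2)/2$, the following hold as $p\to\infty$.*

*(a) With probability tending to one, $(\eta,\eta')$ is within $\delta$ of $(\cos\vartheta,\sin\vartheta)$ or of $(\sin\vartheta,\cos\vartheta)$. If $\omega<\omega_c$, each alternative has probability tending to $1/2$.*

*(b) If $\omega<\omega_c$, then with probability tending to one, every solution of $\psi=0$ with alignments in $[-1,1]$ satisfies*
$$\frac{|\hat\beta_1-\beta_1|+|\hat\beta_2-\beta_2|}{\bar\beta}+|\hat\alpha-\alpha|\ge\delta.$$

*The required size of $\bar\beta$ is locally uniform in $(\alpha,\omega)$.*

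*Proof.* See Appendix B.5. ∎

For $0<\omega<\omega_c$ and large $\bar\beta$, the deflation estimator therefore has no solution near the truth, while $\hat\theta$ is $\sqrt p$-consistent and efficient. The simulations of SMD show a spike in the estimated weights near $\beta_1=\beta_2$, which agrees qualitatively with this result.

## 4. Conclusion and Future Work

We have determined the best possible accuracy for the parameters of a correlated spiked tensor at fixed SNR, and shown that orthogonalized deflation can fail to estimate them at all. Three limitations remain. (i) The constant $\beta_0$ is large and not explicit, so the proof does not reach the recovery threshold. (ii) We make no claim about the cost of maximizing $L$. At bounded SNR, even the first deflation step is believed to be computationally hard. (iii) We have not computed the variance of the deflation estimator outside the symmetry-breaking region.

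## References

- Agterberg, J. and Zhang, A. (2024). Statistical inference for low-rank tensors: heteroskedasticity, subgaussianity, and applications. arXiv:2410.06381.
- Chen, H.-B., Mourrat, J.-C. and Xia, J. (2022). Statistical inference of finite-rank tensors. arXiv:2104.05360.
- Dharmawansa, P., Johnstone, I. M. and Onatski, A. (2014). Local asymptotic normality of the spectrum of high-dimensional spiked F-ratios. arXiv preprint.
- El Alaoui, A., Krzakala, F. and Jordan, M. (2020). Fundamental limits of detection in the spiked Wigner model. *Ann. Statist.* 48.
- Huang, J., Huang, D. Z., Yang, Q. and Cheng, G. (2022). Power iteration for tensor PCA. arXiv:2012.13669.
- Ledoux, M. (2001). *The Concentration of Measure Phenomenon.* AMS.
- Lesieur, T., Miolane, L., Lelarge, M., Krzakala, F. and Zdeborová, L. (2017). Statistical and computational phase transitions in spiked tensor estimation. arXiv:1701.08010.
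- Leurgans, S., Ross, R. and Abel, R. (1993). A decomposition for three-way arrays. *SIAM J. Matrix Anal. Appl.* 14.
- Ma, W. and Xia, D. (2024). Statistical inference in tensor completion. arXiv:2410.11225.
- Montanari, A. and Richard, E. (2014). A statistical model for tensor PCA. arXiv:1411.1076.
- Moreira, M. J. (2009). A maximum likelihood method for the incidental parameter problem. *Ann. Statist.* 37.
- Qi, Y. and Decurninge, A. (2025). Statistical limits in random tensors with multiple correlated spikes. arXiv:2503.03356.
- Seddik, M. E. A., Guillaud, M. and Couillet, R. (2021). When random tensors meet random matrices. arXiv:2112.12348.
- Seddik, M. E. A., Guillaud, M., Decurninge, A. and Goulart, J. H. de M. (2023). On the accuracy of Hotelling-type asymmetric tensor deflation. arXiv:2310.18717.
- Seddik, M. E. A., Mahfoud, M. and Debbah, M. (2023). Optimizing orthogonalized tensor deflation via random tensor theory. arXiv:2302.05798.
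- Talagrand, M. (2011). *Mean Field Models for Spin Glasses*, Vol. I. Springer.
- Tichavský, P., Phan, A. H. and Koldovský, Z. (2013). Cramér–Rao-induced bounds for CANDECOMP/PARAFAC tensor decomposition. arXiv:1209.3215.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes.* Springer.

## A. Some Key Lemmas

Constants $c,C$ never depend on $p$.

**Lemma A.1 (Noise).** *The event $\mathsf G=\{\|\mathcal E\|\le d+1\}$ has probability at least $1-e^{-p/2}$, and every moment of $\|\mathcal E\|$ is bounded. Moreover,*
$$|\langle\mathcal E,h\times M\rangle|\le C\|\mathcal E\||h|\prod_a|M_a|.$$
*If the unfoldings of $X$ have rank at most $2r$, then $|X|\le C\|X\|$ and $|\langle\mathcal E,X\rangle|\le C\|\mathcal E\||X|$.*

*Proof.* The Sudakov–Fernique inequality gives $\mathbb E\|\mathcal W\|\le d\sqrt p$, and $\|\cdot\|$ is 1-Lipschitz. The other bounds follow by expanding into boundedly many rank-one terms. ∎

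**Lemma A.2 (Concentration; Ledoux, 2001).** *Suppose a probability measure has density $e^{-\phi}$ on a convex set, with $\nabla^2\phi\succeq mI$. Then Lipschitz functions satisfy*
$$\|f-\mathbb Ef\|_{L^k}\le C_k\operatorname{Lip}(f)/\sqrt m.$$

**Lemma A.3 (Rigidity).** *The following hold uniformly in $p$.*

*(i) If $|\mathcal C^\circ\times V-\mathcal C^\circ\times U|\to0$, then $\min_{g\in\Gamma}|V-Ug|\to0$.*

*(ii) Let $\mathcal C$ range over a compact set of cores with unfoldings of rank $r$. If $|\mathcal C'\times V-\mathcal C\times U|\to0$, then the distance from $\mathcal C'$ to the orbit of $\mathcal C$ tends to zero.*

*Proof.* Two frames span at most $2r$ dimensions in each mode, so we may take $p=2r$ and pass to a convergent subsequence. In the limit the two tensors are equal. The column spaces of $U_a$ and $V_a$ then coincide, so $V=UO$ for some $O\in O(r)^d$. ∎

## B. Proofs of the Main Results

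In B.1–B.4 we first choose a small radius $\rho$, then a small $\varepsilon$, and finally a large $\beta_0$. The true frame $U$ is uniform.

### B.1 The deterministic system

Put $G_a=\mathcal C_{(a)}\mathcal C_{(a)}^\top$, so that $c\beta^2I\preceq G_a\preceq\beta^2I$. Equation (4) is equivalent to $Q_a=I-(I+\Lambda_a(\mathcal C,Q))^{-1}$. This map preserves the set $\{I/2\preceq Q_a\preceq I\}$ and has Lipschitz constant $O(\beta^{-2})$ there. It has a unique fixed point, and
$$Q_a=I-G_a^{-1}+O(\beta^{-4}),\qquad\Lambda_a=G_a+O(1).$$

Write $D=\Omega+\beta^{-2}Y$, with $\Omega$ antisymmetric and $Y$ symmetric. Then
$$(\mathcal LD)_a=2\beta^{-2}G_aY_aG_a+(\Omega_aG_a-G_a\Omega_a)-\mathcal C_{(a)}(\Omega\cdot\mathcal C)_{(a)}^\top+O(|\Omega|+|Y|).$$
The main part is $\beta^2$ times an operator that depends continuously on $\mathcal C/\beta$.

Suppose the main part vanishes. Its first two terms are symmetric, so multiplying by $\Omega_a$, taking traces and summing gives $|\Omega\cdot\mathcal C|^2=0$. Since $\Gamma$ is finite and $\varepsilon$ is small, $\Omega=0$, and then $Y=0$. Hence $\mathcal L$ is invertible for large $\beta$, with
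$$|\Omega|+|Y|\le C\beta^{-2}|\mathcal LD|.$$

If $h=\mathcal C\times_a\Omega_a$, substitution shows that (5) is solved by $D_a=-Q_a\Omega_a$ and $D_b=0$ for $b\ne a$. This gives $Jh=0$.

If $h\in\mathcal N$ and $|h|=1$, then $P_a=\mathcal C_{(a)}h_{(a)}^\top$ is symmetric. The choice $D_a=\frac12G_a^{-1}P_aG_a^{-1}$ solves (5) up to $O(\beta^{-1})$, so it determines $(\Omega,Y)$ up to $O(\beta^{-3})$. Since $\operatorname{tr}(\Omega_aP_a)=0$,
$$\langle h,Jh\rangle=1-\sum_a\Big(|G_a^{-1/2}h_{(a)}|^2-\tfrac12|G_a^{-1/2}P_aG_a^{-1/2}|^2\Big)+O(\beta^{-4}).$$
The second norm is at most the first, because $G_a^{-1/2}\mathcal C_{(a)}$ has orthonormal rows. The sum therefore lies between $d/(2\beta^2)$ and $C/\beta^2$. This proves Theorem 3.3(a), except for the symmetry of $J$, which follows from (10).

### B.2 The localized posterior

**Coordinates.** Parametrize frames near $U$ by $x=(\Omega,Z)$, with $\Omega_a$ antisymmetric, $U_a^\top Z_a=0$, and
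$$V_a(x)=U_ae^{\Omega_a}(I-Z_a^\top Z_a)^{1/2}+Z_a.$$
The uniform measure has density proportional to $\prod_aj(\Omega_a)\det(I-Z_a^\top Z_a)^{-1/2}$, where $j$ is the Jacobian of the exponential map of $SO(r)$. On $|x|\le\rho$, the first three derivatives of $V$ and of the log-density are bounded uniformly in $p$. Also $|x|/2\le|V(x)-U|\le2|x|$.

Let $\chi(U,V)$ be a smooth, radial, log-concave function of $x$ that equals $1$ for $|x|\le\rho/2$ and vanishes for $|x|\ge\rho$. Let $L^U(\mathcal C')$ be the integral (3) with the factor $\chi(U,V)$ inserted. Let $\pi_{\mathcal C'}$ be the corresponding probability measure, and write $\pi=\pi_{\mathcal C}$.

We have
$$\langle\mathcal C^\circ\times U,\mathcal C^\circ\times V(x)\rangle=1-\tfrac12|\Omega\cdot\mathcal C^\circ|^2-\tfrac12\sum_a|Z_a\mathcal C^\circ_{(a)}|^2+O(|x|^3),$$
so this function is strongly concave on $|x|\le\rho$. On $\mathsf G$, for $|\mathcal C'-\mathcal C|\le C\varepsilon\beta$, it differs from $\beta^{-2}\langle\mathcal T,\mathcal C'\times V(x)\rangle$ by $O(\varepsilon+1/\beta)$ in $C^2$ norm. Lemma A.2 then gives, for functions of any fixed number of independent draws,
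$$\|f-\pi_{\mathcal C'}[f]\|_{L^k(\pi_{\mathcal C'})}\le\frac{C_k\operatorname{Lip}(f)}{\beta\sqrt p}.\tag{6}$$
The constant $C_k$ does not depend on $\rho$.

**Replicas.** Put $U^1=U$, and draw $U^2,U^3,\dots$ independently from $\pi$.

**Lemma B.1.** *For fixed $n$, permuting the replicas changes the law of $(\mathcal T,U^1,\dots,U^n)$ by $O(e^{-p/2})$ in total variation. On $\mathsf G$, the derivative of $\pi$ with respect to the first argument of $\chi$ has expected total variation $O(e^{-p/2})$.*

*Proof.* Let $\nu$ be the full posterior of $U$ given $\mathcal T$, and let
$$A=\{V:\|\mathcal T-\mathcal C\times V\|\le d+1\}.$$
Then $\mathbb E\nu(A^c)=\mathbb P(\mathsf G^c)\le e^{-p/2}$.

By Lemmas A.1 and A.3, any $V,V'\in A$ satisfy $|V'-Vg|\le\rho/8$ for some $g\in\Gamma$. Distinct elements of $\Gamma$ are more than $10\rho$ apart. Thus "$g=I$" is an equivalence relation on $A$ with at most $|\Gamma|$ classes.

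If $U\in A$ has class $A_U$, then on $A$ the function $\chi(U,\cdot)$ equals $\mathbf 1_{A_U}$ and has zero derivative in $U$. So both the derivative in the statement and the distance from $\pi$ to $\nu(\cdot\mid A_U)$ are at most $C\nu(A^c)/\nu(A_U)$. Summing over classes gives
$$\mathbb E\big[\mathbf 1_{\mathsf G}\,\nu(A^c)/\nu(A_U)\big]\le|\Gamma|e^{-p/2}.$$
Finally, given $\mathcal T$ and its class, $U$ itself has law $\nu(\cdot\mid A_U)$. ∎

All observables below are polynomially bounded in $p$ and $\|\mathcal E\|$, and averages under $\pi$ can be written using extra replicas. At exponentially small cost, we may therefore restrict to $\mathsf G$, replace $U^1$ by a fresh draw from $\pi$, and ignore derivatives of $\chi$. We write $\pi[f]$ for the average with *all* replicas drawn from $\pi$.

**Overlaps.** From here to the end of B.3, constants may depend on $\mathcal C$, locally uniformly. Put
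$$S^l=\mathcal C\times U^l,\qquad R^{lk}=(U^l)^\top U^k.$$
The derivative of $\pi[R^{12}]$ with respect to $\mathcal W$, along a unit tensor $X$, is
$$\sqrt p\operatorname{Cov}_\pi(R^{12},\langle X,S^1+S^2\rangle).$$
By (6), this is $O(p^{-1/2})$ on the convex set $\mathsf G$. Apply Gaussian concentration to a Lipschitz extension, and combine it with (6). For $l\ne k$ and every fixed $m$,
$$\|R^{lk}-Q^{[p]}\|_{L^m}=O(p^{-1/2}),\qquad Q^{[p]}:=\mathbb E\pi[R^{12}].\tag{7}$$
The matrices $Q_a^{[p]}$ are symmetric and lie between $I/2$ and $I$.

### B.3 Estimation of the observed information

For fixed cores $h,k$, define
$$s_h^l=p\langle\mathcal T-S^l,h\times U^l\rangle,\qquad\hat D=\operatorname{Cov}_\pi(R^{12},s_h^2),\qquad\hat V=p^{-1}\operatorname{Cov}_\pi(s_k^1,s_h^1).$$
Differentiating $L^U$ twice gives
$$-p^{-1}\nabla^2\log L^U(\mathcal C)[k,h]=\langle k,h\rangle-\hat V.$$

**Test functions.** Let $F$ be any fixed affine function of $(\hat D,\hat V)$. On $\mathsf G$ the scores are $Cp$-Lipschitz, so (6) gives $F=O(1)$. Differentiating $F$ in $\mathcal T$ along a unit tensor $X$ produces bounded covariances and third cumulants involving $p\langle X,S^l\rangle$. By (6) again, $|\nabla_{\mathcal T}F|=O(\sqrt p)$.

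Let $\tau$ be the difference of the scores of two replicas. Then $\pi[\tau]=0$, and $\tau=O(\sqrt p)$ in every $L^m$. We use two rules.

- **(R1)** If $X$ is a tensor-valued $O(1)$-Lipschitz function of the replicas, then
$$p^{-1}\mathbb E[\tau\langle\nabla_{\mathcal T}F,X\rangle]=O(p^{-1/2}).$$
Indeed, after resampling $U^1$, the average under $\pi$ is a covariance, and (6) bounds it by $O(\sqrt p)$.

- **(R2)** If $P$ is a polynomial in the overlaps, then in $\mathbb E[F\tau P]$ we may linearize $P$ at $Q^{[p]}$. By (7), the error is $O(p^{-1/2})$. The constant term drops out. The linear terms are evaluated using
$$\operatorname{Cov}_\pi(R^{lk},s_h^j)=\hat D\,\mathbf 1_{j=k}+\hat D^\top\mathbf 1_{j=l}\qquad(l\ne k).$$

**Moving the true frame.** Fix a mode $a$ and an $r\times r$ matrix $B$. Holding $\mathcal W$ and the other replicas fixed, move $U_a^1$ along the vector field
$$\xi=\big(I-U_a^1(U_a^1)^\top\big)U_a^2B.$$
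Its divergence is $-(p-r)\operatorname{tr}(R_a^{12}B)$. Let $\dot S$ be the resulting derivative of $S^1$, and hence of $\mathcal T$. Then
$$\langle\dot S,h\times U^l\rangle=\operatorname{tr}(M^l(h)B),\qquad M^l(h):=\Lambda_a(h,R^{1l})\,(R_a^{l2}-R_a^{l1}R_a^{12}).$$

Through its dependence on $\mathcal T$, the log-density of $U^l$ has derivative $p\langle\dot S,S^l-\pi[S^l]\rangle$ for $l\ge2$. For $f=f(\mathcal T,U^2,\dots,U^n)$, the divergence theorem in $U_a^1$ and Lemma B.1 give
$$\mathbb E\Big[f\operatorname{tr}\Big(\Big\{-\big(1-\tfrac rp\big)R_a^{12}+\sum_{l=2}^n\big(M^l(\mathcal C)-M^{n+1}(\mathcal C)\big)\Big\}B\Big)+\tfrac1p\langle\nabla_{\mathcal T}f,\dot S\rangle\Big]=O(e^{-cp}).\tag{8}$$
We may include a factor $F$ in $f$, since $F$ depends on $U$ only through $\mathcal T$ and $\chi$.

**Estimation of $Q$.** Take $f=1$ and $n=2$ in (8). By (7),
$$Q_a^{[p]}=\Lambda_a(\mathcal C,Q^{[p]})\,(I-Q_a^{[p]})+o(1).$$
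Uniqueness in (4) gives $Q^{[p]}\to Q$.

**Estimation of $D$.** Take $n=3$ and $f=F\tau$, with $\tau=s_h^2-s_h^3$. In (R2), the overlaps $R^{12},R^{13},R^{32},R^{42},R^{14}$ receive the respective increments
$$\hat D,\quad-\hat D,\quad\hat D-\hat D^\top,\quad\hat D,\quad0.$$
Dropping the index $a$, the four terms inside the braces of (8) contribute
$$\begin{aligned}
-R^{12}&:\quad-\hat D,\\
M^2&:\quad\Lambda'[\hat D](I-Q^2)-\Lambda(\hat D^\top Q+Q\hat D),\\
M^3&:\quad-\Lambda'[\hat D](Q-Q^2)+\Lambda(\hat D-\hat D^\top+\hat D^\top Q-Q\hat D),\\
-2M^4&:\quad-2\Lambda(\hat D-Q\hat D).
\end{aligned}$$
Since $I-Q=(I+\Lambda)^{-1}$, their sum is
$$-\hat D-\Lambda(\hat D+\hat D^\top)+\Lambda'[\hat D](I-Q)=-(\mathcal L\hat D)_a(I-Q_a).$$

In the last term of (8), the derivative of $F$ is negligible by (R1). The derivative of $\tau$ contributes $M^2(h)-M^3(h)$, which converges to $\Lambda_a(h,Q)(I-Q_a)$. As $B$ is arbitrary,
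$$\mathbb E\big[F\,\big((\mathcal L\hat D)_a-\Lambda_a(h,Q)\big)\big]\to0.$$
Each entry of the matrix in parentheses is itself an allowed $F$. That matrix therefore tends to zero in $L^2$, and $\hat D\to D$ in $L^2$.

**Estimation of $J$.** For the true frame, $s_k^1=\sqrt p\langle\mathcal W,k\times U^1\rangle$. Take $\tau=s_h^1-s_h^2$. Gaussian integration by parts in $\mathcal W$, followed by (R1), gives
$$\begin{aligned}
\mathbb E[F\hat V]&=p^{-1}\mathbb E[s_k^1F\tau]+o(1)\\
&=\mathbb E\big[F\langle k,h-h\times R^{12}\rangle\big]+\mathbb E\big[F\tau\langle k,\mathcal C\times R^{12}-\mathcal C\times R^{13}\rangle\big]+o(1).
\end{aligned}\tag{9}$$
Now $R^{12}$ and $R^{13}$ receive the increments $\hat D^\top-\hat D$ and $\hat D^\top$. By (R2), the right side of (9) is $\mathbb E[F]\langle k,h-Jh\rangle+o(1)$. Choosing $F=\hat V-\langle k,h-Jh\rangle$ shows that this variable tends to zero in $L^2$. Thus
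$$\boxed{-p^{-1}\nabla^2\log L^U(\mathcal C)\to J\quad\text{in probability}.}\tag{10}$$
All estimates are locally uniform. So (10) also holds when the true core, and the point of evaluation, is a sequence converging to $\mathcal C$.

### B.4 From the local to the full likelihood

**Local expansion.** Define $\Delta_p$ by $\langle h,\Delta_p\rangle=\pi[s_h^1]/\sqrt p$. For the true frame, $s_h^1/\sqrt p\sim N(0,|h|^2)$. Lemma B.1 and Jensen's inequality give $\Delta_p=O_P(1)$.

The laws of $(\mathcal T,U)$ under $\mathcal C$ and $\mathcal C+th/\sqrt p$ differ by a bounded Gaussian shift, so they are mutually contiguous. Hence (10), evaluated at $\mathcal C+th/\sqrt p$, also holds under $\mathcal C$. These normalized Hessians are bounded on $\mathsf G$ by (6). Taylor's formula and dominated convergence in $t$ give
$$\log\frac{L^U(\mathcal C+h/\sqrt p)}{L^U(\mathcal C)}=\langle h,\Delta_p\rangle-\tfrac12\langle h,Jh\rangle+o_P(1).$$

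**Concavity in normal directions.** For $k\in\mathcal N$, the function $x\mapsto\langle\mathcal C\times U,k\times V(x)\rangle$ has zero gradient at $0$. So on $\mathsf G$, the function $\langle\mathcal T,k\times V(x)\rangle$ is $C(\rho\beta+1)|k|$-Lipschitz on $|x|\le\rho$. By (6), its variance under $\pi_{\mathcal C'}$ is at most $|k|^2/(2p)$. Therefore
$$\log\frac{L^U(\mathcal C+k)}{L^U(\mathcal C)}\le\sqrt p\,|\Delta_p||k|-\frac p4|k|^2,\qquad k\in\mathcal N,\quad|k|\le C\varepsilon\beta.\tag{11}$$

**Distant cores and frames.** Work on $\mathsf G$. Up to a term independent of $(\mathcal C',V)$, the exponent in (3) is
$$p\big(-\tfrac12|X|^2+\langle\mathcal E,X\rangle\big),\qquad X=\mathcal C'\times V-\mathcal C\times U,$$
and $|\langle\mathcal E,X\rangle|\le C|X|$. By a covering bound, a ball of frames of radius $1/\beta$ has measure at least $\beta^{-Cp}$.

Consequently, $L(\mathcal C')\ge L(\mathcal C)/2$ forces $|X|\le C\sqrt{\log\beta}$ for some $V$. By Lemma A.3(ii), we may then rotate $\mathcal C'$ so that $|\mathcal C'-\mathcal C|\le\varepsilon\beta$.

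For any $\mathcal C'$ in this ball, $|X|\le\varepsilon\beta+C$ when $|V-U|\le1/\beta$. By Lemma A.3(i), $|X|\ge c(\rho)\beta$ outside the $\rho/8$-neighbourhoods of the frames $Ug$, $g\in\Gamma$. These neighbourhoods therefore carry all but a fraction $e^{-p}$ of $L(\mathcal C')$.

Choose any rotations $O_g$ within $C\varepsilon$ of $g$. The functions $\chi(U,VO_g^{-1})$ have disjoint supports and equal one on the corresponding neighbourhoods. Changing variables gives
$$L(\mathcal C')=(1+O(e^{-p}))\sum_{g\in\Gamma}L^U(\mathcal C'\times O_g).$$
By the inverse function theorem, $O_g$ can be chosen so that $\mathcal C'\times O_g=\mathcal C+k_g$, with $k_g\in\mathcal N$ and $|k_g|\le C\varepsilon\beta$.

**Proof of Theorem 3.3(b).** We have $L(\mathcal C)\ge L^U(\mathcal C)$. So for $\mathcal C'=\hat{\mathcal C}$, some term of the sum is at least $L^U(\mathcal C)/(3|\Gamma|)$. Then (11) gives $\sqrt p|k_g|\le C(1+|\Delta_p|)$.

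**Proof of Theorem 3.3(c).** Take $\mathcal C'=\mathcal C+h/\sqrt p$. For each of the $2^{d-1}$ sign tuples in $\Gamma$, choose $O_g=g$. Each contributes exactly $L^U(\mathcal C')$.

For every other $g$, the rotation $O_g$ stays away from the stabilizer of $\mathcal C$. Thus $|k_g|$ is bounded below, and (11) makes that term negligible. The local expansion therefore holds for $L$. It is uniform on bounded sets because $h\mapsto\log L(\mathcal C+h/\sqrt p)+|h|^2/2$ is convex.

The ratio $L(\mathcal C+h/\sqrt p)/L(\mathcal C)$ is the conditional expectation, given $\mathcal T$, of the likelihood ratio of $(\mathcal T,U)$. It has mean one and second moment at most $e^{|h|^2}$. By uniform integrability, every subsequential limit $\Delta$ of $\Delta_p$ satisfies
$$\mathbb Ee^{\langle h,\Delta\rangle}=e^{\langle h,Jh\rangle/2}\quad\text{for all }h.$$
Hence $\Delta_p\Rightarrow N(0,J)$. ∎

**Proof of Corollary 3.4.** Identifiability makes $\Pi\dot{\mathcal C}$ injective, so $\mathcal I\succ0$ by part (a). By part (c), the model with uniform $U$ is LAN with information $\mathcal I$. The worst-case risk over $U$ is at least the average risk, which proves the lower bound.

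Part (b) and identifiability give $\hat\theta-\theta=O_P(p^{-1/2})$. Maximizing the locally uniform expansion then gives
$$\sqrt p(\hat\theta-\theta)=\mathcal I^{-1}\dot{\mathcal C}^\top\Delta_p+o_P(1).$$
Le Cam's third lemma yields the stated limit under $\theta_p$. The law of $\hat\theta$ does not depend on $U$. ∎

### B.5 Proof of Theorem 3.5

In this section write $\beta$ for $\bar\beta$. Rotate the modes so that the two components are $ce_0\pm se_1$ in every mode, where $c^2=(1+\alpha)/2$ and $s^2=(1-\alpha)/2$. Put $e_{ijk}=e_i\otimes e_j\otimes e_k$. The signal is $\mathcal S+\mathcal S'$, with
$$\begin{aligned}
\mathcal S&=\lambda e_{000}+b(e_{011}+e_{101}+e_{110}),\\
\mathcal S'&=\mu\big[c^2s(e_{100}+e_{010}+e_{001})+s^3e_{111}\big].
\end{aligned}$$
Here $\lambda=2\beta c^3$, $b=2\beta cs^2$ and $\mu=\omega/(2\beta)$. The hypothesis $\alpha>1/3$ says that
$$\kappa:=\frac b\lambda=\frac{1-\alpha}{1+\alpha}<\frac12.$$

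With probability tending to one, the following hold:

- $\|\mathcal E\|\le4$.
- The eight entries $\langle\mathcal E,e_{ijk}\rangle$ have magnitude at most $\beta^{-3}$.
- The Gram matrix of the four fibers $\mathcal E(\cdot,e_j,e_k)$ is within $\beta^{-3}$ of $I$, and likewise in the other modes.

The rest of the argument is deterministic on this event. Its constants are locally uniform in $(\alpha,\omega)$.

**First deflation step.** For unit vectors $v,w$ in the plane of $e_0,e_1$, at angles $\phi,\phi'$,
$$|\mathcal S(\cdot,v,w)|^2=\Big(\tfrac{\lambda+b}2\cos(\phi-\phi')+\tfrac{\lambda-b}2\cos(\phi+\phi')\Big)^2+b^2\sin^2(\phi+\phi').$$
With $z=|\cos(\phi+\phi')|$, this is at most $\big(\frac{\lambda+b}2+\frac{\lambda-b}2z\big)^2+b^2(1-z^2)$. The derivative of this bound is affine in $z$. It is positive at $0$ and equals $(\lambda-2b)(\lambda+b)>0$ at $1$.

Hence $(e_0,e_0,e_0)$ is the unique maximizer of $\mathcal S$, up to signs. It is nondegenerate, since the negative Hessian has eigenvalues $\lambda-2b$, $\lambda+b$ and $\lambda$. The perturbation $\mathcal S'+\mathcal E$ is $O(1)$-Lipschitz. After choosing signs, $u_1,v_1,w_1$ are therefore within $O(1/\beta)$ of $e_0$, and $\hat\lambda_1=\lambda+O(1)$.

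Use the identity $\hat\lambda_1u_1=\mathcal T(\cdot,v_1,w_1)$. It shows that the part of $u_1$ outside the plane is
$$\mathcal E(\cdot,e_0,e_0)/\lambda+O(\beta^{-2}).$$
The analogous formulas hold for $v_1$ and $w_1$. Near-orthogonality of distinct fibers then gives $\mathcal E(e_1,v_1,w_1)=O(\beta^{-2})$.

Let $\zeta_u,\zeta_v,\zeta_w$ be the $e_1$-coordinates of the three vectors. Projecting the same identity on $e_1$ yields
$$\hat\lambda_1\zeta_u=b(\zeta_v+\zeta_w)+\mu c^2s+O(\beta^{-2}),$$
and the other modes give its two permutations. Solving this system,
$$\zeta_u=\frac{\mu c^2s}{\lambda-2b}+O(\beta^{-3}).$$

**Second deflation step.** The deflated tensor equals $b(e_{101}+e_{110})+\mathcal H$, where
$$\mathcal H=\mathcal E+\mathcal S'+e_0\otimes\mathcal S(e_0,\cdot,\cdot)-u_1\otimes\mathcal T(u_1,\cdot,\cdot),\qquad\|\mathcal H\|=O(1).$$
The leading term has a circle of maximizers $(e_1,v_\phi,w_\phi)$, with
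$$v_\phi=\cos\phi\,e_0+\sin\phi\,e_1,\qquad w_\phi=\sin\phi\,e_0+\cos\phi\,e_1.$$
Put $t=\sin\phi\cos\phi$. Since $\mathcal T(u_1,v_\phi,w_\phi)=(\lambda+b)t+O(1/\beta)$, the first step gives
$$\begin{aligned}
\mathcal H(e_1,v_\phi,w_\phi)&=\mu st-\zeta_u(\lambda+b)t+O(\beta^{-2})=-\frac{2\kappa\mu s}{1-2\kappa}\,t+O(\beta^{-2}),\\
\mathcal H(\cdot,v_\phi,w_\phi)&=\mathcal E(\cdot,v_\phi,w_\phi)-(1+\kappa)t\,\mathcal E(\cdot,e_0,e_0)+O(1/\beta),\\
\mathcal H(e_1,\cdot,\cdot)&=\mathcal E(e_1,\cdot,\cdot)+O(1/\beta).
\end{aligned}$$
The last error is in operator norm.

Fix $\phi$, and maximize over unit triples $(u,v,w)$ for which the planar part of $v$ is a multiple of $v_\phi$. On this set the leading term is exactly
$$b\langle u,e_1\rangle\langle v,v_\phi\rangle\langle w,w_\phi\rangle.$$
Up to signs, the maximizer is thus within $O(1/b)$ of $(e_1,v_\phi,w_\phi)$. A second-order expansion gives the maximum
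$$b+\mathcal H(e_1,v_\phi,w_\phi)+\frac{|g_1|^2+|g_2|^2+|g_3|^2}{2b}+O(\beta^{-2}),$$
where $g_1,g_2,g_3$ are the partial gradients of $\mathcal H$ along the allowed tangent directions.

The Gram condition gives $|g_2|^2,|g_3|^2=1+O(1/\beta)$, and
$$|g_1|^2=1-2(1+\kappa)t^2+(1+\kappa)^2t^2+O(1/\beta)=1-(1-\kappa^2)t^2+O(1/\beta).$$
Substitution shows that $\omega_c=(1-2\kappa)(1-\kappa^2)/(4\kappa cs^3)$. Using $\mu b=\omega cs^2$, the maximum at angle $\phi$ becomes
$$\boxed{b+\frac3{2b}-\frac{1-\kappa^2}{2b}\Big(t^2+\frac\omega{\omega_c}\,t\Big)+O(\beta^{-2}).}$$

Since $|t|\le1/2$, every global maximizer satisfies
$$2t=-\min(1,\omega/\omega_c)+O(\beta^{-1/2}).$$
Moreover, $(\eta,\eta')=(|\cos\phi|,|\sin\phi|)+O(1/\beta)$. Exchanging modes 2 and 3 preserves the law of $\mathcal T$ and swaps $\eta$ with $\eta'$. This proves (a).

**The estimating equations.** Let $\hat{\mathcal S}=\sum_i\hat\beta_i\hat x_i^{\otimes3}$ be the candidate core, with unit vectors $\hat x_i\in\mathbb R^2$ of correlation $\hat\alpha$. Write the six alignments of SMD as the inner products of three vectors $a,u,v\in\mathbb R^2$ with $\hat x_1,\hat x_2$. These vectors are bounded when $\hat\alpha$ is near $\alpha$. Up to Stieltjes transform terms of size $O(1/\beta)$, the equations $\psi=0$ read
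$$\begin{aligned}
\hat\lambda_1&=\hat{\mathcal S}(a,a,a),&\hat\lambda_1a&=\hat{\mathcal S}(\cdot,a,a),\\
\hat\lambda_2&=\hat{\mathcal S}(u,v,v),&\hat\lambda_2u&=\hat{\mathcal S}(\cdot,v,v)-\hat{\mathcal S}(a,v,v)\,a,\\
\hat\lambda_2v&=\hat{\mathcal S}(u,\cdot,v),&\hat\lambda_2\eta&=\hat{\mathcal S}(u,a,v).
\end{aligned}\tag{12}$$

Suppose (b) fails. Then, on the event above, there are solutions whose relative error tends to zero along a sequence $\beta\to\infty$. Divide (12) by $\beta$ and pass to a convergent subsequence. In the limit, (12) holds exactly with $(\hat{\mathcal S},\hat\lambda_1,\hat\lambda_2)$ replaced by $(\mathcal S,\lambda,b)/\beta$.

The first line makes $a$ a unit maximizer of $\mathcal S$, so $a=e_0$. The fourth equation gives $u\perp e_0$. The third and fifth make $v$ a unit eigenvector of $e_0e_1^\top+e_1e_0^\top$. The last then gives
$$\eta=|\langle e_0,v\rangle|=1/\sqrt2.$$
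But we showed that $\eta$ approaches $\cos\vartheta$ or $\sin\vartheta$, and $\vartheta<\pi/4$ when $\omega<\omega_c$. This contradiction proves (b). The same argument applies along convergent sequences of $(\alpha,\omega)$, which gives local uniformity. ∎
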